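\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of Quadratic Convergence of the Lyapunov Surrogate
Method for a Plane Curve and a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collard and Lindstrom proved that the Lyapunov surrogate method converges
quadratically near a point where the graph of an analytic function crosses the
horizontal axis non-tangentially. We give a short, self-contained proof. After
a rotation and a dilation, three consecutive Douglas--Rachford iterates lie
close to one fixed triangle, on which the method is exact. Since the update is
smooth and commutes with rotations and dilations, the quadratic rate follows.
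No Lyapunov function is used, and the update is never computed.
\end{abstract}

\section{Introduction}
Given closed sets $A$ and $B$, the feasibility problem asks for a point of
$A\cap B$. The Douglas--Rachford method (DR) searches for one using only the
projections onto the two sets. A line and a plane curve form a standard
nonconvex test case, in which the DR iterates spiral towards a solution at a
linear rate \cite{BS,DT}. Lyapunov functions for this motion were found by
Benoist \cite{Benoist} and by Dao and Tam \cite{DT}. They led Lindstrom
\cite{Lindstrom} to the Lyapunov surrogate method, which estimates the centre
of the spiral from three consecutive iterates. For two lines the estimate is
exact \cite[Proposition~4.8]{Lindstrom}, and a version with more iterates has
recently been shown to be exact for affine subspaces \cite{CL26}.

For a line and an analytic graph, Collard and Lindstrom established local
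quadratic convergence \cite[Theorem~3]{CL25}. Their proof, the only earlier one
we know, starts from the linear convergence and local invertibility results of
\cite{DT} and from a description of the update by Lyapunov gradients. It then
solves for the update in coordinates and estimates the resulting quotients in
five lemmas.

In this note, we replace that analysis with a scaling argument. We regard the
three iterates as complex numbers and divide them by the last one. Whatever the
direction of approach to the solution, the quotients tend to the same triangle,
so it is enough to check two right angles for that triangle.

The ingredients have precedents. Linearising DR at a solution is the approach
of \cite{BS,DT}, and the formula for one DR step that we rederive in
Lemma~\ref{lem:step} is the smooth case of \cite[Lemma~3.5]{DT}. For two lines,
DR is known to be a scaled rotation \cite{BBNPW}, and our two right angles
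express the exactness observed in \cite{Lindstrom}. The principle that a
continuous, homogeneous extrapolation rule accelerates linear convergence when
it is exact on geometric sequences is classical for scalar sequences; see
Germain-Bonne \cite{GB}, and Steffensen's iteration \cite{Steffensen} for the
prototype with a quadratic rate. Our contribution is to notice that this
principle applies here with complex scalars. The proof below does not rely on
any of these references.

\section{Preliminaries}
We identify $\mathbb{R}^2$ with $\mathbb{C}$, so that the Euclidean norm is
$|\cdot|$ and the inner product is
$\langle u,v\rangle=\operatorname{Re}(u\bar v)$. In particular,
$\langle v,iv\rangle=0$. For a nonempty closed set $C$, let $P_Cy$ be any point
of $C$ nearest to $y$, and put $R_C:=2P_C-I$.

\subsection{Douglas--Rachford Method}
The DR operator of the sets $A$ and $B$ is
\[
  T:=\tfrac12\,(I+R_BR_A).
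\]

\subsection{Lyapunov Surrogate Method}
For non-collinear points $v^0,v^1,v^2\in\mathbb{C}$, let $U(v^0,v^1,v^2)$ be the
solution $u$ of
\begin{equation}\label{eq:U}
  \langle u-v^1,\,v^1-v^0\rangle=\langle u-v^2,\,v^2-v^1\rangle=0.
\end{equation}
This real $2\times2$ linear system is nonsingular, because the steps $v^1-v^0$
and $v^2-v^1$ are linearly independent over $\mathbb{R}$. As in
\cite[Section~2.2]{CL25}, the Lyapunov surrogate method iterates the map
\[
  L_Ty:=\begin{cases}
    U(y,Ty,T^2y) & \text{if $y,Ty,T^2y$ are not collinear,}\\
    Ty & \text{otherwise.}
  \end{cases}
\]
We need two properties of $U$.
\begin{enumerate}[label=(\roman*)]
  \item\label{smooth} The non-collinear triples form an open subset of
  $\mathbb{R}^6$, on which $U$ is smooth by Cramer's rule.
  \item\label{scale} Multiplication by a complex number $w\ne0$ preserves
  non-collinearity and orthogonality, so
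  $U(wv^0,wv^1,wv^2)=w\,U(v^0,v^1,v^2)$.
\end{enumerate}

\section{Quadratic Convergence}
We work under the hypothesis of \cite{CL25}.
\begin{enumerate}[label=\textbf{A\arabic*}]
  \item\label{A1} $A$ is the real axis and $B=\{x+if(x):x\in\mathbb{R}\}$, where
  $f$ is real-analytic, $f(0)=0$ and $a:=f'(0)\neq0$.
\end{enumerate}
Set $\lambda:=1-ia$. The constants in all $O$-terms depend only on $f$.

\begin{lemma}\label{lem:step}
We have $|Ty|\le2|y|$, and $y=\lambda\,Ty+O(|Ty|^2)$ as $y\to0$.
\end{lemma}

\begin{proof}
Write $y=s+it$, so that $R_Ay=\bar y$, and let $p:=P_B\bar y=x+if(x)$. Then
\[
  Ty=\tfrac12(y+2p-\bar y)=p+it=x+iz,\qquad\text{where } z:=f(x)+t.
\]
Since $0\in B$, we have $|p-\bar y|\le|y|$, and so
$|Ty|=|s+(p-\bar y)|\le2|y|$.

The squared distance $(\xi-s)^2+(f(\xi)+t)^2$ is least at $\xi=x$. Its
derivative vanishes there, which gives $s=x+zf'(x)$. Thus
\[
  y=\big(x+zf'(x)\big)+i\big(z-f(x)\big),
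  \qquad\text{while}\qquad
  \lambda\,Ty=(x+az)+i(z-ax).
\]
These differ by $O(|Ty|^2)$, because $f'(x)=a+O(|x|)$, $f(x)=ax+O(x^2)$ and
$|x|,|z|\le|Ty|$.
\end{proof}

\begin{theorem}[Collard and Lindstrom {\cite[Theorem~3]{CL25}}]\label{thm:main}
Assume \ref{A1}. There are $K,r>0$ such that, whenever $|y^0|<r$, the iterates
$y^{n+1}:=L_Ty^n$ satisfy
\[
  |y^{n+1}|\le K|y^n|^2\le\tfrac12|y^n|\qquad\text{for all } n\ge0.
\]
Hence they converge to $0$ quadratically, and every step at least halves the
error.
\end{theorem}

\begin{proof}
Let $y\ne0$ be small and put $w:=T^2y$. Applying Lemma~\ref{lem:step} to $Ty$
and to $y$ gives $|w|\le4|y|$ and
\[
  Ty=\lambda w+O(|w|^2),\qquad y=\lambda^2w+O(|w|^2).
\]
Since $y\neq0$ and $|\lambda|>1$, the second relation shows that
$0<|w|\le|y|$ for small $y$. Dividing by $w$, we obtain
\begin{equation}\label{eq:shape}
  \Big(\frac{y}{w},\frac{Ty}{w},1\Big)=(\lambda^2,\lambda,1)+O(|w|).
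\end{equation}
The two steps of the triple $(\lambda^2,\lambda,1)$ are
\[
  \lambda-\lambda^2=ia\lambda\qquad\text{and}\qquad 1-\lambda=ia.
\]
As $a\ne0$, they are nonzero and their ratio $\lambda$ is not real, so the
triple is not collinear. They are orthogonal to $\lambda$ and to $1$
respectively, so $u=0$ solves \eqref{eq:U}. That is,
$U(\lambda^2,\lambda,1)=0$.

By \ref{smooth}, for small $y$ the left side of \eqref{eq:shape} is therefore a
non-collinear triple, at which $U$ takes a value of size $O(|w|)$. By
\ref{scale}, the points $y,Ty,w$ are also non-collinear, and
\begin{equation}\label{eq:key}
  L_Ty=w\,U\Big(\frac{y}{w},\frac{Ty}{w},1\Big)=O(|w|^2)=O(|y|^2).
\end{equation}

Since also $L_T0=T0=0$, there are $K,r>0$ with $|L_Ty|\le K|y|^2$ for all
$|y|<r$. Decrease $r$ so that $Kr\le\frac12$. Then
$|L_Ty|\le K|y|^2\le\frac12|y|$ for $|y|<r$, and the theorem follows by
induction on $n$.
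\end{proof}

The statement in \cite{CL25} requires $|y^0|<\min\{r_0,r_1,r_2,r_3\}$, where
$r_0,r_1$ are given and $r_2,r_3$ are to be found. It follows from
Theorem~\ref{thm:main} with $r_2=r_3=r$. The bound $L_Ty=O(|T^2y|^2)$ in
\eqref{eq:key} also recovers \cite[Lemma~2]{CL25}, whose proof occupies the
appendix of that paper.

\section{Conclusion}
The quadratic rate comes from the exactness of the update on a single triangle,
together with its smoothness and its behaviour under scaling. The argument asks
little of $B$. Since $|p|\le2|y|$ in Lemma~\ref{lem:step}, the set $B$ may be
any closed set that agrees with the graph of $f$ near the origin. Analyticity
enters only through differentiability and the bound $f'(x)=a+O(|x|)$, which
implies the bound on $f(x)-ax$ by the mean value theorem. Theorem~\ref{thm:main}
therefore holds, with the same proof, whenever $f'$ is Lipschitz near $0$. The
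argument does use the plane, where the linearisation of DR is multiplication by
one complex number, and we make no claim about higher dimensions.

\end{document}
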